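\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tE}{\mathtt{E}}
\newcommand{\tV}{\mathtt{V}}
\newcommand{\tU}{\mathtt{U}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Second-Order Error Exponent of the Best Row Selection from a Reduced Polarization Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a binary polarizing matrix whose row weights are nondecreasing and equal to its partial distances. The best maximum-likelihood block error probability of codes formed from rows of $G^{\otimes n}$ is determined up to the second term of its double exponent, at every fixed positive rate below the symmetric capacity of a noisy binary-input discrete memoryless channel. The coefficient of that term is a quantile of a bivariate Gaussian distribution whose correlation is a matroidal invariant of $G$.
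\end{abstract}

\section{Introduction}
A polar code~\cite{Arikan} of length $N=\ell^n$ is specified by a set of rows of $G^{\otimes n}$, where $G$ is an $\ell\times\ell$ matrix called the kernel. Under successive cancellation (SC) decoding, the double exponent $\log_\ell(-\log_2P_e)$ of its block error probability grows as $n\tE$~\cite{AT,KSU}. On a symmetric channel $W$ and at rate $R$, the next term is $t\sqrt{n\tV}$ with $t=Q^{-1}(R/I(W))$~\cite{TM,HMTU}. Here $\tE$ and $\tV$ are the mean and variance of the logarithmic partial distances of $G$, and $Q$ is the Gaussian tail function.

For Ar\i kan's $2\times2$ kernel $F$, Tanaka and Mori~\cite{TM} showed by a minimum distance argument that no choice of rows gives a coefficient larger than $Q^{-1}(R)$, even under maximum-likelihood (ML) decoding. They asked whether SC decoding is optimal to second order. Keeping the polar choice of rows of $F^{\otimes n}$ and passing to ML decoding gains nothing~\cite{HMTU}. On the other hand, Reed--Muller codes are now known to achieve capacity~\cite{KKMPSU,RP,AS,Pfister}. Together with the sharp threshold theorem of Tillich and Z\'emor~\cite{TZ}, this gives the coefficient $Q^{-1}(R)$ for $F$ on erasure and binary symmetric channels. These results, like those for Berman codes~\cite{NK}, rely on a transitive symmetry group, which the codes from a general kernel lack.

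In this paper we ask how the best coefficient depends on the kernel, a question that does not seem to have been raised. We answer it for all reduced kernels, as defined below. The answer need not be either of the two known values. They are the endpoints of a one-parameter family, and the parameter is a correlation coefficient $\rho(G)\in(0,1]$ obtained from a finite quadratic program. It follows that, for reduced kernels on noisy symmetric channels, SC decoding is never optimal to second order. The minimum distance bound is attained exactly when $\rho(G)=1$.

\section{Problem}
\label{sec:prob}
Throughout, $W$ is a binary-input memoryless channel (B-MC) with finite output alphabet, symmetric capacity $I(W)\in(0,1)$, and hence Bhattacharyya parameter $Z(W)\in(0,1)$. A symmetric B-MC is called a B-SMC. Information is measured in bits, $\wt$ denotes Hamming weight, and $[\ell]=\{1,\ldots,\ell\}$.

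Let $G$ be an invertible binary matrix with rows $g_1,\ldots,g_\ell$. Put $\mathcal K_i=\langle g_i,\ldots,g_\ell\rangle$ and $\mathcal K_{\ell+1}=\{0\}$. The partial distance $D_i$ is the least weight in $g_i+\mathcal K_{i+1}$. We call $G$ a \emph{reduced kernel} if
\[
\wt(g_i)=D_i\ \ (i\in[\ell]),\quad D_1\le\cdots\le D_\ell,\quad D_\ell\ge2.
\]
The matrix $F=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ is reduced. Any polarizing matrix can be made reduced by row exchanges that do not lower its exponent, followed by row additions that preserve its synthetic channels~\cite[Lemma 18 and proof of Lemma 13]{KSU}. Row additions do change the family of codes defined below, so our results concern the reduced matrix only.

Put $a_i=\log_\ell D_i\in[0,1]$. Let $\tE$ and $\tV$ be the mean and variance of $a_i$ for uniform $i$. Both are positive, since $D_1=1$ and $D_\ell\ge2$. We write
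\[
\tau_n(t)=n\tE+t\sqrt{n\tV}.
\]

A \emph{row-selection code} is a coset of the span of a set of rows of $G^{\otimes n}$. The coset accounts for the values of the frozen bits. Let $P_{\rm ML}(N,R)$ be the least average block error probability over $W$, under ML decoding, of a row-selection code with at least $NR$ rows. The problem is to find the double exponent of $P_{\rm ML}(N,R)$ to within $o(\sqrt n)$.

It suffices to construct codes for B-SMCs. Indeed, $\tilde W(y,d|x)=\frac12W(y|x\oplus d)$ is symmetric and has capacity $I(W)$. Given a code and a decoder for $\tilde W$, fixing the best value of $d\in\{0,1\}^N$ gives a translate of the code that does at least as well on $W$. On a B-SMC, all cosets of a linear code have the same ML error probability and the same mutual information. In particular, passing to a linear subcode cannot increase the ML error probability.

\section{Main Result}
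Let $\pi$ be a linear order on the columns of $G$. The \emph{leading position} of a nonzero vector is the first element of its support in this order. By Gaussian elimination we can choose $g_i^\pi\in g_i+\mathcal K_{i+1}$ with distinct leading positions $j_i$. These positions depend only on $G$ and $\pi$, because $\{j_i,\ldots,j_\ell\}$ is the set of leading positions occurring in $\mathcal K_i$. Define $v^\pi\in\mathbb R^\ell$ by $v^\pi_{j_i}=a_i$.

\begin{definition}
Let $\phi$ be the point of least Euclidean norm in the convex hull $\mathcal P$ of the vectors $v^\pi$. Its entries have mean $\tE$. Let $\tU$ be their variance, and put
\[
\rho(G)=\sqrt{1-\tU/\tV}.
\]
We call $G$ \emph{balanced} if $\rho(G)=1$.
\end{definition}

For $\rho\in[0,1]$, let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $\rho$, and set
\[
\Psi_\rho(t)=P\bigl(\xi\ge t,\ \xi'\ge Q^{-1}(I(W))\bigr).
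\]
For $R\in(0,I(W))$, the equation $\Psi_\rho(t)=R$ has a unique solution, which we denote by $t_\rho(R)$.

\begin{theorem}
\label{th:main}
Let $G$ be a reduced kernel, let $W$ be a B-MC with finite output alphabet, and fix $0<R<I(W)<1$. Then $\rho(G)>0$, and for $N=\ell^n$,
\begin{multline*}
\log_\ell\bigl(-\log_2P_{\rm ML}(N,R)\bigr)\\
=n\tE+t_{\rho(G)}(R)\sqrt{n\tV}+o(\sqrt n).
\end{multline*}
\end{theorem}

Since $\Psi_0(t)=I(W)Q(t)$ and $\Psi_1(t)=\min\{I(W),Q(t)\}$, we have
\[
t_0(R)=Q^{-1}(R/I(W)),\qquad t_1(R)=Q^{-1}(R).
\]
The first value is the best coefficient under SC decoding on a B-SMC~\cite{HMTU}, and the second is the minimum distance bound. The derivative of $\Psi_\rho(t)$ in $\rho\in(0,1)$ is the density of $(\xi,\xi')$ at $(t,Q^{-1}(I(W)))$. Hence $t_\rho(R)$ increases strictly with $\rho$.

\section{Proof}
\subsection{Outline}
Let $\C_n(\tau)$ be the span of the rows of $G^{\otimes n}$ of weight at least $\ell^\tau$. The proof rests on computing the mutual information that this code carries. We first estimate the dimensions of its punctured codes. The code behaves as if it had a local rate at each position, and $\tU$ measures how much this rate varies. We then show that each position contributes the smaller of its local rate and $I(W)$. Next, we use $o(\sqrt n)$ polarization steps to select rows that realize this information with vanishing error probability. A bootstrapping step makes the error probability exponentially small in the minimum distance. The converse follows from the dimension estimate.

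\subsection{Preliminaries}
Positions are indexed by $\Omega=[\ell]^n$. The row $g_{i_1}\otimes\cdots\otimes g_{i_n}$ has weight $\prod_\nu D_{i_\nu}$. The restriction of a code $\C$ to a set $S$ of positions is written $\C|_S$.

\begin{lemma}
\label{lem:dist}
The sum of a nonempty set of rows of $G^{\otimes n}$ is at least as heavy as the lightest row in the set.
\end{lemma}
\begin{IEEEproof}
Write the sum as $\sum_ig_i\otimes c_i$, and take the least $i$ with $c_i\ne0$. Each position in the support of $c_i$ contributes weight at least $D_i$. Now apply induction to $c_i$.
\end{IEEEproof}

With $a_0=0$, define for $T\subseteq[\ell]$
\[
\rk(T)=\sum_{i=1}^\ell(a_i-a_{i-1})\dim\mathcal K_i|_T .
\]
In the terminology of~\cite{Edmonds,Fujishige}, $\phi$ is the minimum-norm base of this polymatroid. The next proof uses Edmonds' greedy argument.

\begin{lemma}
\label{lem:poly}
\begin{enumerate}
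\item $\tU<\tV$.
\item There is a random order $\pi$ such that $\E v^\pi=\phi$ and $\phi$ is always nondecreasing along $\pi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Take $j$ in the support of $g_\ell$. If $j$ is first in $\pi$, then $v_j^\pi=a_\ell>0$. If $j$ is last, the row $g_i^\pi$ with leading position $j$ has weight one, so $v_j^\pi=0$. Thus the vectors $v^\pi$ are not all equal. They are all rearrangements of $(a_i)$, so $\phi$ has strictly smaller norm than they do.

2) The rows $g_i^\pi,\ldots,g_\ell^\pi$ form an echelon basis of $\mathcal K_i$. Hence $|T\cap\{j_i,\ldots,j_\ell\}|\le\dim\mathcal K_i|_T$, with equality if $T$ is an initial segment of $\pi$. Summing with the weights $a_i-a_{i-1}\ge0$ gives
\begin{equation}
\label{eq:greedy}
\sum_{j\in T}v_j^\pi\le\rk(T),
\end{equation}
again with equality for initial segments. By summation by parts, $v^\pi$ therefore minimizes $\langle\psi,\cdot\rangle$ on $\mathcal P$ whenever $\psi$ is nondecreasing along $\pi$.

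The point $\phi$ lies in the face of $\mathcal P$ on which $\langle\phi,\cdot\rangle$ is minimal. Let $v$ be a vertex of this face. For a suitable $\psi$ and all small $\epsilon>0$, it is the unique minimizer of $\langle\phi+\epsilon\psi,\cdot\rangle$ on $\mathcal P$. So $v=v^\pi$ for an order $\pi$ that sorts $\phi+\epsilon\psi$. For small $\epsilon$ this order also sorts $\phi$. Writing $\phi$ as a convex combination of these vertices proves the claim.
\end{IEEEproof}

For the rest of this section, $\rho=\rho(G)>0$. Write $\xi=\rho\xi'+\sqrt{1-\rho^2}\,\zeta$, where $\zeta$ is standard Gaussian and independent of $\xi'$. Conditioning on $\zeta$ gives
\begin{equation}
\label{eq:psi}
\Psi_\rho(t)=\E\min\biggl\{I(W),\,Q\biggl(\frac{t-\sqrt{1-\rho^2}\,\zeta}{\rho}\biggr)\biggr\}.
\end{equation}

\subsection{Dimensions of Punctured Codes}
For a linear code $\C$ on $\Omega$, define
\[
\kappa(\C)=\min_{S\subseteq\Omega}\bigl\{\dim\C|_S+I(W)(N-|S|)\bigr\}.
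\]
Let $X$ be uniform on a coset of $\C$, and let $Y$ be the output of $W$. Each $X_p$ is uniform or constant. Since the channel is memoryless, $I(X;Y)\le H(X_S)+\sum_{p\notin S}I(X_p;Y_p)$ for every $S$. Thus, for any B-MC,
\begin{equation}
\label{eq:cut}
I(X;Y)\le\kappa(\C).
\end{equation}

\begin{proposition}
\label{prop:rank}
If $\tau=\tau_n(t)+o(\sqrt n)$ with $t$ fixed, then $\kappa(\C_n(\tau))/N\to\Psi_\rho(t)$.
\end{proposition}
\begin{IEEEproof}
Draw independent orders $\pi_1,\ldots,\pi_n$ as in Lemma~\ref{lem:poly}. For $p\in\Omega$, let $b_p=g_{i_1}^{\pi_1}\otimes\cdots\otimes g_{i_n}^{\pi_n}$ be the product whose $\nu$th factor has leading position $p_\nu$. Put
\[
B=\Bigl\{p:\sum_\nu v^{\pi_\nu}_{p_\nu}\ge\tau\Bigr\},\qquad \Phi(p)=\sum_\nu\phi_{p_\nu}.
\]
Since $a_i$ is nondecreasing, $b_p\in\C_n(\tau)$ for $p\in B$. These vectors are linearly independent and $|B|=\dim\C_n(\tau)$, so they form a basis.

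We have $b_p(p)=1$, and $b_p(q)=0$ unless $q_\nu$ equals or follows $p_\nu$ in $\pi_\nu$ for every $\nu$. This triangularity gives $\dim\C_n(\tau)|_S\ge|B\cap S|$. It also shows that $\Phi(q)\ge\Phi(p)$ on the support of $b_p$. If $S$ is a sublevel set of $\Phi$, then $b_p$ vanishes on $S$ for every $p\notin S$, and equality holds. Taking expectations, with $\beta(p)=P(p\in B)$, we obtain
\begin{equation}
\label{eq:local}
\dim\C_n(\tau)|_S\ge\sum_{p\in S}\beta(p),
\end{equation}
with equality for sublevel sets of $\Phi$.

For fixed $p$, the sum defining $B$ has independent bounded terms. Its mean is $\Phi(p)$ and its variance is $\sum_\nu\mathrm{Var}(v^\pi_{p_\nu})$. Moreover,
\[
\frac1\ell\sum_j\mathrm{Var}(v_j^\pi)=\frac1\ell\Bigl(\sum_ia_i^2-\|\phi\|^2\Bigr)=\rho^2\tV .
\]
Apply the law of large numbers to the variance, with $p$ uniform, and then the Berry--Esseen theorem. This gives $\sum_p|\beta(p)-\bar\beta(p)|=o(N)$, where
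\[
\bar\beta(p)=Q\biggl(\frac{\tau-\Phi(p)}{\rho\sqrt{n\tV}}\biggr).
\]
The set $\{p:\bar\beta(p)\le I(W)\}$ is a sublevel set of $\Phi$, so~\eqref{eq:local} yields
\[
\kappa(\C_n(\tau))=\sum_p\min\{I(W),\bar\beta(p)\}+o(N).
\]
For uniform $p$, the variable $(\Phi(p)-n\tE)/\sqrt{n\tV}$ converges in law to $\sqrt{1-\rho^2}\,\zeta$. The claim follows from~\eqref{eq:psi}.
\end{IEEEproof}

\subsection{Mutual Information}
Let $J(\C)=I(X;Y)$ for $X$ uniform on $\C$. We show that~\eqref{eq:cut} is asymptotically tight for $\C_n(\tau)$. The idea of bounding the variance of an extrinsic estimate by comparison with punctured codes is due to Reeves and Pfister~\cite{RP}, and an orthogonal decomposition is used to this end by Abbe and Sandon~\cite{AS}. Here the following lemma takes the place of symmetry.

Let $\mathcal H$ be the space of functions $h(p)=\sum_\nu h_\nu(p_\nu)\bmod 2$, where $h_\nu:[\ell]\to\{0,1\}$. A uniform $h\in\mathcal H$ separates any two distinct positions with probability $1/2$. Let $\C^h$ be the direct sum of the restrictions of $\C$ to $h^{-1}(0)$ and $h^{-1}(1)$.

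\begin{lemma}
\label{lem:split}
For every $h\in\mathcal H$,
\[
\C_n(\tau)\subseteq\C_n(\tau)^h\subseteq\C_n(\tau-1).
\]
\end{lemma}
\begin{IEEEproof}
We have $\C^h=\C+h\C$, with pointwise multiplication. Multiplying a row by $h_\nu(p_\nu)$ replaces its $\nu$th factor by a combination of $g_1,\ldots,g_\ell$ and leaves the other factors unchanged. Every row in the resulting expansion has logarithmic weight smaller by at most $a_\ell\le1$. Now sum over $\nu$.
\end{IEEEproof}

\begin{proposition}
\label{prop:info}
Let $W$ be a B-SMC and $\C=\C_n(\tau)$, where $\tau=\tau_n(t)+o(\sqrt n)$ with $t$ fixed. Then $J(\C)\ge\kappa(\C)-o(N)$.
\end{proposition}
\begin{IEEEproof}
Obtain $Y^s$ from $Y$ by keeping each entry independently with probability $s$ and erasing it otherwise. Write $Y^s_{\sim p}$ for $Y^s$ without entry $p$, and put $J(s)=I(X;Y^s)$. The chain rule, applied to one erasure probability at a time, gives
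\begin{equation}
\label{eq:area}
J'(s)=\sum_p\bigl[H(Y_p|Y^s_{\sim p})-H(Y_p|X_p)\bigr].
\end{equation}
Each term lies in $[0,1]$ and is nonincreasing in $s$, so $J$ is concave. This holds for any distribution of $X$. Define
\[
f_p=\E\bigl[(-1)^{X_p}\bigm|Y^s_{\sim p}\bigr],\qquad \mu_p(s)=\E f_p^2 .
\]
Each $\mu_p$ is nondecreasing. Let $\bar\mu(s)$ and $\sigma(s)$ be the averages over $p$ of $\mu_p(s)$ and $\mu_p(s)(1-\mu_p(s))$, respectively.

\emph{Step 1: $\int_0^1\sigma(s)\,ds\to0$.}
By Lemma~\ref{lem:split} and the central limit theorem, $\dim\C^h-\dim\C\le\delta_nN$ for all $h\in\mathcal H$, where $\delta_n\to0$. Conditioning on the coset of $\C$ in $\C^h$ gives $J(\C^h)-J(\C)\le\delta_nN$.

Let $A=\{q\ne p:h(q)=h(p)\}$ and $f_p^h=\E[(-1)^{X_p}|Y_A^s]$. The two parts of a uniform word of $\C^h$ are independent, and each has the same law as under $\C$. Applying~\eqref{eq:area} to both codes therefore gives
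\[
\int_0^1\sum_p\bigl[H(Y_p|Y^s_A)-H(Y_p|Y^s_{\sim p})\bigr]ds\le\delta_nN .
\]
The bracket is the expected divergence between the two conditional laws of $Y_p$. Their $L^1$ distance is $\theta|f_p-f_p^h|$, where $\theta=\frac12\sum_y|W(y|0)-W(y|1)|>0$. By Pinsker's inequality,
\begin{equation}
\label{eq:pinsker}
\int_0^1\sum_p\E(f_p-f_p^h)^2\,ds\le2\delta_nN/\theta^2 .
\end{equation}

By linearity of the code and symmetry of the channel, the pair $(-1)^{X_p}(f_p,f_p^h)$ is independent of $X$. Write $\E_0$ for expectation given $X=0$. Then $\E_0f_p=\E_0f_p^2=\mu_p$, and $\E$ may be replaced by $\E_0$ in~\eqref{eq:pinsker}.

Given $X=0$, the entries of $Y^s$ are independent. Let $f_p=\sum_{T\subseteq\Omega\setminus\{p\}}f_{p,T}$ be the corresponding Efron--Stein orthogonal decomposition. As $f_p^h$ depends only on the entries in $A$,
\[
\E_0(f_p-f_p^h)^2\ge\sum_{T\not\subseteq A}\E_0f_{p,T}^2 .
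\]
For uniform $h$, each nonempty $T$ satisfies $T\not\subseteq A$ with probability at least $1/2$. The average of the right side is thus at least half the variance $\mu_p(1-\mu_p)$. By~\eqref{eq:pinsker},
\[
\eta_n:=\int_0^1\sigma(s)\,ds\le4\delta_n/\theta^2\to0 .
\]

\emph{Step 2: choice of $S$.}
Fix $\gamma\in(0,1/2)$ and $s\in[1-2\gamma,1-\gamma]$. Put $s'=s+\gamma^2$ and $S=\{p:\mu_p(s)\ge1/2\}$. Then
\begin{equation}
\label{eq:01}
\sum_{p\in S}(1-\mu_p(s))+\sum_{p\notin S}\mu_p(s)\le2N\sigma(s).
\end{equation}
A bit that equals $0$ with probability $(1+f)/2$ has entropy between $1-f^2$ and $\sqrt{1-f^2}$. By the upper bound, \eqref{eq:01}, and the Cauchy--Schwarz inequality, $\Delta(u)=H(X_S|Y^u)$ satisfies
\[
\Delta(s')\le\Delta(s)\le N\sqrt{2\sigma(s)}.
\]
For $p\notin S$ the bit $X_p$ is uniform. By the lower bound, its term in~\eqref{eq:area} at $s'$ is at least $I(W)-I(X_p;Y^{s'}_{\sim p})\ge I(W)-\mu_p(s')$. Hence
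\[
J'(s')\ge I(W)(N-|S|)-N\bigl[2\sigma(s)+\bar\mu(s')-\bar\mu(s)\bigr].
\]

The function $\Gamma(u)=I(X;Y^u|X_S)$ is concave, vanishes at $0$, and satisfies
\[
J(u)=\dim\C|_S-\Delta(u)+\Gamma(u).
\]
Concavity of $J$ gives $\Gamma(s')-\Gamma(s)\ge\gamma^2J'(s')-\Delta(s)$. Concavity of $\Gamma$ then gives
\begin{align*}
\Gamma(s')&\ge s'\gamma^{-2}\bigl(\Gamma(s')-\Gamma(s)\bigr)\\
&\ge J'(s')-2\gamma N-\gamma^{-2}\Delta(s).
\end{align*}
Combining these bounds with $J(\C)\ge J(s')$, we get
\begin{multline*}
\frac{\kappa(\C)-J(\C)}N\le2\sigma(s)+\bar\mu(s')-\bar\mu(s)\\
+2\gamma+2\gamma^{-2}\sqrt{2\sigma(s)}.
\end{multline*}
Average over $s\in[1-2\gamma,1-\gamma]$. The average of $\sigma(s)$ is at most $\eta_n/\gamma$, and that of $\bar\mu(s+\gamma^2)-\bar\mu(s)$ is at most $\gamma$. The left side is therefore at most $3\gamma+o(1)$, and $\gamma$ is arbitrary.
\end{IEEEproof}

Propositions~\ref{prop:rank} and~\ref{prop:info}, with~\eqref{eq:cut}, give the following limit law.

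\begin{theorem}
\label{th:info}
Let $G$ be a reduced kernel and $W$ a finite-output B-SMC with $0<I(W)<1$. If $\tau=\tau_n(t)+o(\sqrt n)$ with $t$ fixed, then
\[
\lim_{n\to\infty}J(\C_n(\tau))/N=\Psi_{\rho(G)}(t).
\]
\end{theorem}

\subsection{Selection of Rows}
We use the following result of~\cite[Theorem 14]{KSU}. For a fixed B-SMC $W'$ and $0<b<\tE$, the fraction of the $\ell^k$ synthetic channels with Bhattacharyya parameter at most $2^{-\ell^{kb}}$ tends to $I(W')$ as $k\to\infty$. We make this uniform in $W'$ by passing to a finite family of degraded channels, as in~\cite{HU}.

\begin{lemma}
\label{lem:unif}
For each $\delta>0$ there is $k_0$ with the following property. For all $k\ge k_0$ and every B-SMC $W'$, some set of at least $\ell^k(I(W')-\delta)$ rows of $G^{\otimes k}$ spans a code with ML error probability at most $2^{-\ell^{k\tE/2}}$ on $W'$.
\end{lemma}
\begin{IEEEproof}
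The channel $W'$ is equivalent to a binary symmetric channel whose crossover probability depends on a uniform $\omega\in(0,1]$ known to the receiver. We may take the entropy $e(\omega)$ of this probability to be nondecreasing. Fix an integer $M>4/\delta$, and replace $e(\omega)$ by $\lceil Me(\lceil M\omega\rceil/M)\rceil/M$. This degrades the channel and lowers its capacity by at most $2/M$. Only finitely many channels arise in this way. Apply to each the quoted result with $b=2\tE/3$, and the union bound for SC decoding.
\end{IEEEproof}

For a set $\A$ of rows, let $\A(\tau)$ be the subset of those of weight at least $\ell^\tau$. The next construction is a generalized concatenation. Its inner rows are decoded in order of weight, as in~\cite{AY}. See~\cite{Zhang} for another use of concatenation to obtain block reliability.

\begin{proposition}
\label{prop:select}
For a B-SMC $W$ and $\delta>0$, there are sets $\A_n$ of rows of $G^{\otimes n}$ whose spans have vanishing ML error probability and such that, for every $t$,
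\begin{equation}
\label{eq:count}
\liminf_{n\to\infty}|\A_n(\tau_n(t))|/N\ge\Psi_\rho(t)-\delta .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $k=\lceil n^{1/4}\rceil$ and $m=n-k$. List the rows $r_1,r_2,\ldots$ of $G^{\otimes m}$ by nondecreasing weight. Send $\sum_iu_ir_i$ with independent uniform bits $u_i$, and let $W^{(i)}$ be the channel from $u_i$ to $(Y,u_1,\ldots,u_{i-1})$. This channel is symmetric, and the chain rule gives
\[
\sum_{i:\,\wt(r_i)\ge\ell^\tau}I(W^{(i)})=J(\C_m(\tau)).
\]
Let $\mathcal B_i$ be the set of rows given by Lemma~\ref{lem:unif} for $W^{(i)}$, and let $\A_n=\bigcup_i\{r_i\otimes r:r\in\mathcal B_i\}$. Then
\[
|\A_n(\tau)|\ge\ell^kJ(\C_m(\tau))-\delta N.
\]
Since $\tau_n(t)=\tau_m(t)+o(\sqrt m)$, Theorem~\ref{th:info} gives~\eqref{eq:count}.

A codeword has the form $\sum_ir_i\otimes c_i$, with $c_i$ in the span of $\mathcal B_i$. Add to each $c_i$ an independent uniform vector known to the receiver. This does not change the ML error probability. Decode $c_1,c_2,\ldots$ in turn, ignoring at stage $i$ the vectors added at later stages. When supplied with the correct earlier words, stage $i$ sees $\ell^k$ independent uses of $W^{(i)}$. The error probability is thus at most $\ell^m2^{-\ell^{k\tE/2}}$, which tends to zero.
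\end{IEEEproof}

\subsection{Bootstrapping}
Let $\bar W(y)=\frac12(W(y|0)+W(y|1))$, and for $\epsilon\in(0,1)$ put
\[
W_\epsilon(y|x)=(1-\epsilon)W(y|x)+\epsilon\bar W(y).
\]
The next proposition plays the role of the theorem of~\cite{TZ} for a general B-SMC. We use Talagrand's convex distance inequality~\cite{Talagrand} in the following form. If $L$ has independent entries in $[-M,M]$ and $\mathcal D$ is closed and convex, then for $u>0$,
\begin{equation}
\label{eq:tal}
P(L\in\mathcal D)\,P\bigl(\mathrm{dist}(L,\mathcal D)\ge u\bigr)\le e^{-u^2/(16M^2)},
\end{equation}
where the distance is Euclidean.

\begin{proposition}
\label{prop:boot}
For a B-SMC $W$ and $\epsilon\in(0,1)$, there are $K,\lambda>0$ with the following property. If a linear code has minimum distance at least $d$ and ML error probability at most $1/4$ on $W_\epsilon$, then its ML error probability on $W$ is at most $Ke^{-\lambda d}$.
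\end{proposition}
\begin{IEEEproof}
We analyze a randomized decoder for $W$. It puts each position into a set $T$ independently with probability $\epsilon$. It forms $Y'$ from $Y$ by replacing the entries in $T$ with independent samples of $\bar W$, so that $Y'$ is an output of $W_\epsilon$. It then maximizes
\[
\prod_pW_\epsilon(Y'_p|c_p)\prod_{p\in T}\sqrt{W(Y_p|c_p)}
\]
over codewords $c$. Ties count as errors, and by symmetry we may assume that $0$ is sent.

Since $\epsilon\bar W\le W_\epsilon(\cdot|x)\le2\bar W$, the independent variables
\[
L_p=\ln\frac{W_\epsilon(Y_p'|0)}{W_\epsilon(Y_p'|1)}
\]
lie in $[-M,M]$ with $M=\ln(2/\epsilon)$. Given $Y'$, the positions remain independent, and each belongs to $T$ with probability at least $\epsilon/2$. If $p\in T$, then $Y_p$ has conditional law $W(\cdot|0)$. Put
\[
z=1-\tfrac\epsilon2(1-Z(W))<1,\qquad \Lambda_w=\sum_{c:\,\wt(c)=w}e^{-\langle c,L\rangle}.
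\]
By Markov's inequality and the union bound, the conditional probability that some codeword of weight $w$ scores at least as high as $0$ is at most $z^w\Lambda_w$.

Given $Y'$, let $P^*$ be the largest posterior probability of a codeword under the uniform prior. The transmitted word has posterior probability below $1/2$ with conditional probability at most $2(1-P^*)$. By hypothesis, this has mean at most $1/2$. The posterior probability of $0$ is $(1+\sum_{w>0}\Lambda_w)^{-1}$. By symmetry, therefore, $P(\Lambda_w\le1)\ge1/2$ for every $w>0$ when $0$ is sent.

For each weight $w>0$ that occurs, $\ln\Lambda_w$ is a convex function of $L$. Its gradient is minus an average of words of weight $w$, so it is $\sqrt w$-Lipschitz. Apply~\eqref{eq:tal} with $\mathcal D=\{\Lambda_w\le1\}$ and $u=b\sqrt w$, where $b=\frac12\ln(1/z)$. This gives
\[
P(\Lambda_w\ge z^{-w/2})\le2e^{-b^2w/(16M^2)}.
\]
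The error probability is hence at most
\[
\sum_{w\ge d}\bigl(2e^{-b^2w/(16M^2)}+z^{w/2}\bigr)\le Ke^{-\lambda d},
\]
where $K$ and $\lambda$ depend only on $\epsilon$ and $Z(W)$.
\end{IEEEproof}

\begin{proposition}
\label{prop:direct}
For a B-SMC $W$ and $\delta>0$, there are $K,\lambda>0$ and sets $\A_n$ satisfying~\eqref{eq:count} for every $t$, with the following property. For large $n$ and every $\tau$, the span of $\A_n(\tau)$ has ML error probability at most $Ke^{-\lambda\ell^\tau}$.
\end{proposition}
\begin{IEEEproof}
Choose $\epsilon$ with $I(W_\epsilon)\ge I(W)-\delta/2$, and apply Proposition~\ref{prop:select} to $W_\epsilon$ with $\delta/2$. By~\eqref{eq:psi}, replacing $W$ with $W_\epsilon$ lowers $\Psi_\rho$ by at most $\delta/2$, so~\eqref{eq:count} holds. For large $n$, the span of $\A_n$ and all its linear subcodes have error probability at most $1/4$ on $W_\epsilon$. Now use Lemma~\ref{lem:dist} and Proposition~\ref{prop:boot}.
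\end{IEEEproof}

If $t<t_\rho(R)$, we may take $\delta<\Psi_\rho(t)-R$. With the symmetrization of Sect.~\ref{sec:prob}, we obtain for every B-MC and all large $n$
\begin{equation}
\label{eq:direct}
P_{\rm ML}(N,R)\le K\exp\bigl(-\lambda\ell^{\tau_n(t)}\bigr).
\end{equation}

\subsection{Converse}
We recall that the ML error probability $P_e$ of a uniform bit, observed through any channel with Bhattacharyya parameter $Z$, satisfies
\begin{equation}
\label{eq:bhat}
P_e\ge\tfrac12\bigl(1-\sqrt{1-Z^2}\bigr)\ge Z^2/4 .
\end{equation}

\begin{proposition}
\label{prop:converse}
If $P_{\rm ML}(N,R)\le2^{-\ell^{\tau_n(t)}}$ for infinitely many $n$, then $t\le t_\rho(R)$.
\end{proposition}
\begin{IEEEproof}
Take an optimal code for such an $n$, and a selected row of weight $w$. If all other information bits are revealed, the bit of this row is seen through a channel with Bhattacharyya parameter $Z(W)^w$. By~\eqref{eq:bhat}, $P_{\rm ML}\ge Z(W)^{2w}/4$. Hence every selected row has weight at least $\ell^\tau$, where $\tau=\tau_n(t)-O(1)$.

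The code is thus a coset of a subcode of $\C_n(\tau)$. The quantity $\kappa$ is monotone under inclusion, so Fano's inequality and~\eqref{eq:cut} give
\[
NR(1-P_{\rm ML})-1\le\kappa(\C_n(\tau)).
\]
By Proposition~\ref{prop:rank}, $R\le\Psi_\rho(t)$.
\end{IEEEproof}

Theorem~\ref{th:main} follows from Lemma~\ref{lem:poly}, \eqref{eq:direct}, and Proposition~\ref{prop:converse}.

\section{Discussion}
\subsection{Values of the Correlation}
\begin{proposition}
Let $G$ be a reduced kernel.
\begin{enumerate}
\item $G$ is balanced if and only if $\rk(T)\ge\tE|T|$ for all $T\subseteq[\ell]$.
\item If no smaller matrix has a larger exponent than $G$, then $G$ is balanced.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) If $\phi$ is constant, the inequality follows by averaging~\eqref{eq:greedy}. Otherwise, let $T$ be the set on which $\phi$ is minimal. It is an initial segment of every order in Lemma~\ref{lem:poly}, so $\rk(T)=\sum_{j\in T}\phi_j<\tE|T|$.

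2) Suppose that $\phi$ is not constant, and let $T$ be the set on which it is maximal. It is a final segment of every order in Lemma~\ref{lem:poly}. For one of these orders, the mean of $v^\pi$ on $T$ exceeds $\tE$. The rows $g_i^\pi$ with $j_i\in T$ are supported on $T$. They form an invertible matrix of size $|T|<\ell$ whose partial distances are at least the corresponding $D_i$. One of these exceeds $1$, so $|T|\ge2$, and the exponent of this matrix exceeds $\tE$.
\end{IEEEproof}

In particular, $F$ is balanced, and the bound $Q^{-1}(R)$ of~\cite{TM} is attained on every channel covered by Theorem~\ref{th:main}.

The worst-case profile $(1,\ldots,1,2)$ considered in~\cite{TM} behaves differently. For a reduced kernel with this profile, $\phi$ equals $a_\ell/2$ on the support of $g_\ell$ and vanishes elsewhere. Hence
\[
\rho(G)^2=\frac{\ell}{2(\ell-1)}.
\]
For example, let $W$ be a B-SMC with $I(W)=1/2$, so that $\Psi_\rho(0)=\frac14+\frac1{2\pi}\arcsin\rho$. Consider the supremum of the rates at which error probability $2^{-N^{\tE}}$ is attainable for large $N$. For the profile $(1,1,2)$, it is $1/4$ under SC decoding and $5/12$ under ML decoding. The minimum distance argument bounds it only by $1/2$.

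Every rational number in $(0,1]$ occurs as $\rho(G)^2$. Take a direct sum of copies of $F^{\otimes m}$ and an identity matrix that occupies a fraction $q$ of the columns, and sort the rows by weight. This kernel is reduced by Lemma~\ref{lem:dist}. Reed--Muller codes are translation invariant and $\phi$ is unique, so $\phi$ is constant on each copy. In units of $\log_\ell2$, it equals $m/2$ there and $0$ elsewhere. In the same units, $\tU=q(1-q)m^2/4$ and $\tV-\tU=(1-q)m/4$. Thus $\rho(G)^2=1/(1+qm)$, where $m\ge1$ and the rational $q\in[0,1)$ are arbitrary.

\subsection{The Reed--Muller Rule}
The code $\C_n(\tau_n(t))$ is obtained by keeping the heaviest rows, and its rate tends to $Q(t)$. Under the assumptions of Theorem~\ref{th:info},
\[
\frac1NH(X|Y)\to P\bigl(\xi\ge t,\ \xi'<Q^{-1}(I(W))\bigr),
\]
where the correlation is $\rho(G)$. This gives a dichotomy.

If $G$ is balanced, the limit is zero at every rate below capacity. By Proposition~\ref{prop:direct}, deleting an arbitrarily small fraction of the rows then makes the block error probability vanish. If $G$ is not balanced, the limit is positive at every rate in $(0,1)$, however good the noisy channel is. By Fano's inequality, the block error probability then stays bounded away from zero.

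\subsection{Decoding Complexity}
Full ML decoding is not needed to improve on SC decoding. We count real arithmetic operations.

\begin{proposition}
\label{prop:complexity}
Under the assumptions of Theorem~\ref{th:main}, let $\alpha\in(0,1)$ and $t<t_{\rho(G)\sqrt\alpha}(R)$. For large $n$, there is a row-selection code of rate at least $R$ that can be decoded in $2^{O(N^\alpha)}$ operations with error probability at most $2^{-\ell^{\tau_n(t)}}$. On the erasure channel, $O(N^{1+3\alpha})$ operations suffice.
\end{proposition}
\begin{IEEEproof}
We may assume that $W$ is symmetric. Write $\rho=\rho(G)$, $m=\lfloor\alpha n\rfloor$, and $k=n-m$. Choose $t'>t$ and $\delta>0$ with $\Psi_{\rho\sqrt\alpha}(t')>R+\delta$.

Take $\A_m$ from Proposition~\ref{prop:direct} and discard its $o(\ell^m)$ rows of weight below $n^2$. List the remaining rows $r_i$ by nondecreasing weight. Define $W^{(i)}$ as in the proof of Proposition~\ref{prop:select}, using only these rows. Its bit error probability is at most $Ke^{-\lambda\wt(r_i)}$, so~\eqref{eq:bhat} gives $Z(W^{(i)})\le2\sqrt Ke^{-\lambda\wt(r_i)/2}$.

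A polarization step with partial distance $D$ maps a Bhattacharyya parameter $Z$ to at most $2^\ell Z^D$~\cite[Lemma 13]{KSU}. For large $n$, the synthetic channel of $W^{(i)}$ belonging to a row $r$ of $G^{\otimes k}$ therefore has parameter at most
\[
\bigl(2^{\ell k}Z(W^{(i)})\bigr)^{\wt(r)}\le e^{-\lambda\wt(r_i\otimes r)/4}.
\]
Select all $r_i\otimes r$ of weight at least $\ell^{\tau_n(t')}$. Decode in stages as before, using SC decoding at each stage. For the best frozen values, the error probability is at most $N\exp(-\lambda\ell^{\tau_n(t')}/4)$, which is eventually below the stated bound.

By monotonicity in $t$ and continuity of $\Psi_\rho$, the bound~\eqref{eq:count} holds uniformly in $t$. The central limit theorem for $\log_\ell\wt(r)$ then shows that the rate is asymptotically at least
\[
\E\,\Psi_\rho\biggl(\frac{t'-\sqrt{1-\alpha}\,\zeta}{\sqrt\alpha}\biggr)-\delta=\Psi_{\rho\sqrt\alpha}(t')-\delta>R .
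\]

The decoder needs at most $N$ likelihood ratios of the channels $W^{(i)}$. Each is computed by enumeration in $2^{O(N^\alpha)}$ operations or, for erasures, by Gaussian elimination in $O(N^{3\alpha})$ operations. The SC stages add $O(N\log N)$ operations.
\end{IEEEproof}

\section{Conclusion}
For reduced kernels, we have determined the second term in the double exponent of the best error probability of row-selection codes at a fixed rate. The SC formula corresponds to independence between the weight of a row and the event that it can carry information, and the minimum distance bound corresponds to perfect correlation. The correlation that can actually be reached is $\rho(G)$.

We have not treated kernels whose row weights exceed their partial distances, and we have no converse to Proposition~\ref{prop:complexity}. We also leave open which balanced kernels give vanishing block error probability under the Reed--Muller rule with no rows deleted.

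\begin{thebibliography}{99}
\bibitem{Arikan} E. Ar\i kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
\bibitem{AT} E. Ar\i kan and E. Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{KSU} S. B. Korada, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 12, 2010. Numbering as in arXiv:0901.0536.
\bibitem{TM} T. Tanaka and R. Mori, ``Refined rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2010; arXiv:1001.2067.
\bibitem{HMTU} S. H. Hassani, R. Mori, T. Tanaka, and R. Urbanke, ``Rate-dependent analysis of the asymptotic behavior of channel polarization,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 4, 2013.
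\bibitem{KKMPSU} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 7, 2017.
\bibitem{RP} G. Reeves and H. D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 2, 2024.
\bibitem{AS} E. Abbe and C. Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. IEEE FOCS}, 2023.
\bibitem{Pfister} H. D. Pfister, ``Yet another proof that Reed--Muller codes achieve capacity,'' arXiv:2612.50946.
\bibitem{TZ} J.-P. Tillich and G. Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, vol. 9, no. 5, 2000.
\bibitem{NK} L. P. Natarajan and P. Krishnan, ``Berman codes: A generalization of Reed--Muller codes that achieve BEC capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 11, 2023.
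\bibitem{Edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{Fujishige} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol. 5, no. 2, 1980.
\bibitem{HU} S. H. Hassani and R. Urbanke, ``Universal polar codes,'' arXiv:1307.7223.
\bibitem{AY} E. Abbe and M. Ye, ``Reed--Muller codes polarize,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 12, 2020.
\bibitem{Zhang} B. Zhang, ``From bit to block: Capacity achievement via code concatenation,'' arXiv:2607.05816.
\bibitem{Talagrand} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.
\end{thebibliography}

\end{document}
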